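# On the Equivalence Between Logic Programs and Dung Frameworks with Auxiliary Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Alcântara, Sá and Acosta-Guadarrama translated finite Normal Logic Programs (NLPs) into Attacking Dialectical Frameworks (ADF⁺s) so that partial stable, well-founded, regular, stable and L-stable models become complete, grounded, preferred, stable and L-stable models. Their translation uses joint attacks and can be exponentially large. We show that all five correspondences hold simultaneously for an ordinary Dung framework, provided auxiliary arguments are allowed and models are restricted to the atoms of the program. In particular, L-stable models correspond one-to-one to semi-stable labellings. For a program of size $m$ with $n$ atoms, the framework is computable in polynomial time and has size $O(nm\log 2n)$, and each argument has at most two attackers. Several complete or preferred labellings may restrict to the same model. A second translation into Dung frameworks, of exponential size, is one-to-one for all five semantics. Finally, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no translation of polynomial size is one-to-one for all five, even into ADF⁺s given by arbitrary $\wedge,\vee$-formulas over negated statements.

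## 1 Introduction

Logic programs and argumentation frameworks have been compared through their semantics since Dung (1995) introduced Abstract Argumentation Frameworks (AAFs). He matched stable models with stable extensions and the well-founded model with the grounded extension. Wu et al. (2009) matched partial stable with complete semantics, and Caminada et al. (2015) matched regular with preferred semantics. The last paper also showed that the expected fifth match, between L-stable and semi-stable semantics, fails for the standard translation.

Later work recovered the fifth match by enriching the argumentation side. Alcântara et al. (2019) obtained all five for ADF⁺s, and Alcântara et al. (2024) for frameworks with sets of attacking arguments (SETAFs). Both translations use joint attacks, and both can have exponential output. Other solutions attach claims to arguments or use more than three labels (see Section 5).

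In this work we keep Dung's frameworks and their usual semantics, and allow only auxiliary arguments, which are ignored when a model is read off. For finite programs we prove three results.

1. An AAF computable in polynomial time captures all five semantics at once. The correspondence is one-to-one for well-founded, stable and L-stable models (Theorem 1).
2. An AAF of exponential size captures all five one-to-one (Theorem 2).
3. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, polynomial size cannot be combined with a one-to-one correspondence for all five. This holds even for SETAFs and for ADF⁺s given by $\wedge,\vee$-formulas over negated statements (Theorem 3).

Section 2 recalls the formalisms. Section 3 introduces a notation for building AAFs. Section 4 gives the translations and the lower bound, Section 5 compares them with earlier work, and Section 6 concludes. The proofs are in Appendix A.

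## 2 Background

An *interpretation* over a finite set maps it to $\{\mathbf t,\mathbf f,\mathbf u\}$. Formulas are evaluated in Kleene's strong three-valued logic. An element is *decided* if its value is not $\mathbf u$. We write $\mathrm{unk}(v)$ for the set of undecided elements and $d(v)$ for the number of decided ones.

We write $v\le_i w$ if $w$ agrees with $v$ wherever $v$ is decided. Two interpretations *conflict* if some element is true in one and false in the other. Otherwise they have a least upper bound $v\sqcup w$. For a $\le_i$-monotone operator $\Phi$, call $x$ *admissible* if $x\le_i\Phi(x)$. We use two standard facts: a join of admissible interpretations is admissible, and iterating $\Phi$ from an admissible $x$ reaches the least fixpoint above $x$.

### 2.1 Attacking Dialectical Frameworks

**Definition 1.** An *ADF⁺* $D$ consists of a finite set $S$ of statements and, for each $s\in S$, a formula $\varphi_s$ built with $\wedge$ and $\vee$ from $\mathbf t$, $\mathbf f$ and negated statements. Its size $\|D\|$ is $|S|$ plus the total length of these formulas. It is an *AAF* if every $\varphi_s$ is a possibly empty conjunction $\neg b_1\wedge\dots\wedge\neg b_k$. In that case statements are called *arguments*, and the $b_i$ are the *attackers* of $s$.

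This format includes the disjunctive normal form of Alcântara et al. (2019). It also includes SETAFs (Nielsen and Parsons 2006), whose conditions are in conjunctive normal form.

The operator $\Gamma_D$ of Brewka et al. (2013) takes the consensus of $\varphi_s$ over the two-valued extensions of $v$. As $\varphi_s$ is antitone, it suffices to consider the two extensions that make all undecided statements true or all of them false. Hence $\Gamma_D(v)(s)=v(\varphi_s)$.

**Definition 2.** The *complete* models of $D$ are the fixpoints of $\Gamma_D$. Among them, the *grounded* model is the $\le_i$-least, the *preferred* models are the $\le_i$-maximal, the *stable* models are the two-valued, and the *L-stable* models are those with $\subseteq$-minimal $\mathrm{unk}(v)$.

Alcântara et al. (2019) show that this agrees with the usual definition of stable models. For an AAF these are the usual labelling semantics (Caminada and Gabbay 2009), and its L-stable models are its *semi-stable* labellings.

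### 2.2 Normal Logic Programs

An *NLP* $P$ is a finite set of rules $a\leftarrow a_1,\dots,a_k,\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_l$. Throughout, $A$ is its set of atoms, $n=|A|\ge1$, and $m=\|P\|$ is the number of atom occurrences.

For $X\subseteq A$, the reduct $P^X$ deletes the rules with some $b_j\in X$ and then deletes all negative literals. Let $\mathrm{lm}(P^X)$ be its least model. The operator $\Omega_P$ of Przymusinski (1990) is given by

- $\Omega_P(v)(a)=\mathbf t$ iff $a\in\mathrm{lm}(P^{\{b\,:\,v(b)\ne\mathbf f\}})$;
- $\Omega_P(v)(a)\ne\mathbf f$ iff $a\in\mathrm{lm}(P^{\{b\,:\,v(b)=\mathbf t\}})$.

It is $\le_i$-monotone.

**Definition 3** (Przymusinski 1990; Eiter et al. 1997). The *partial stable models* (PSMs) of $P$ are the fixpoints of $\Omega_P$. Among them, the *well-founded* model is the $\le_i$-least, the *regular* models are the $\le_i$-maximal, the *stable* models are the two-valued, and the *L-stable* models are those with $\subseteq$-minimal $\mathrm{unk}(v)$.

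**Example 1** (after Caminada et al. 2015). Consider

$$a\leftarrow\mathtt{not}\ b\qquad b\leftarrow\mathtt{not}\ a\qquad c\leftarrow\mathtt{not}\ c\qquad c\leftarrow\mathtt{not}\ c,\mathtt{not}\ a\qquad g\leftarrow\mathtt{not}\ g,\mathtt{not}\ b.$$

Written as sets of literals, its PSMs are $\emptyset$, $v_a=\{a,\neg b\}$ and $v_b=\{b,\neg a,\neg g\}$. Only $v_b$ is L-stable. The standard translation has one argument per rule. The third and fifth arguments are undecided under $v_a$, and the third and fourth under $v_b$. So both labellings are semi-stable.

**Definition 4.** An ADF⁺ $D$ *represents* $P$ if $A\subseteq S$ and the restrictions to $A$ of its complete, grounded, preferred, stable and L-stable models are exactly the partial stable, well-founded, regular, stable and L-stable models of $P$, respectively. It does so *faithfully* if, in addition, distinct complete models have distinct restrictions.

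In these terms, the main theorem of Alcântara et al. (2019) says that their ADF⁺ $\Xi(P)$, whose statements are the atoms, faithfully represents $P$.

For AAFs, auxiliary arguments are unavoidable. The rules $x\leftarrow\mathtt{not}\ y$, for distinct $x,y\in\{a,b,c\}$, have the three two-element sets as stable models. An AAF on $\{a,b,c\}$ with these stable models could contain no attack, which is absurd.

## 3 Networks

It is easier to specify our frameworks by equations than by attacks.

**Definition 5.** A *network* is a finite set of nodes, each with one equation of the form $g=\neg h$, $g=h_1\wedge\dots\wedge h_k$ or $g=h_1\vee\dots\vee h_k$, where $k\ge0$. Cycles are allowed. A *solution* is an interpretation satisfying all equations.

Compound expressions abbreviate networks with one node per subexpression. The AAF of a network has two arguments $g,\bar g$ for each node $g$:

| Equation | Attackers of $g$ | Attackers of $\bar g$ |
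|---|---|---|
| $g=\neg h$ | $h$ | $g$ |
| $g=h_1\wedge\dots\wedge h_k$ | $\bar h_1,\dots,\bar h_k$ | $g$ |
| $g=h_1\vee\dots\vee h_k$ | $\bar g$ | $h_1,\dots,h_k$ |

**Lemma 1.** *The complete models of this AAF are exactly the solutions of the network, extended by $\bar g=\neg g$. This bijection preserves and reflects both $\le_i$ and inclusion between sets of undecided elements.*

We need two devices. The *flag* $\lceil h\rceil$ is a fresh node $g$ with $g=h\vee\neg g$. Whatever we say about a flag being decided also applies to its inner node $\neg g$. Nodes are *computed from* a set $Z$ if they are obtained from $Z$ by an acyclic sequence of connectives and flags.

A *block* is a nonempty set $Z$ of nodes, called *bits*, together with a *check* node $\chi$ and the equations

$$\alpha=\Big\lceil\chi\wedge\bigwedge_{z\in Z}(z\vee\neg z)\Big\rceil,\qquad z=(z\wedge\alpha)\vee\neg\alpha\quad(z\in Z).$$

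We call $\alpha$ its *switch*. The block is *open* if its bits are decided and $\chi=\mathbf t$. It is *closed* if all its bits are undecided. A *free bit* is a node with equation $z=z$.

**Lemma 2.**

1. *A flag $\lceil h\rceil$ is $\mathbf t$ if $h=\mathbf t$, and $\mathbf u$ otherwise. Hence nodes computed from $Z$ have unique values, which depend $\le_i$-monotonically on the values on $Z$.*
2. *Suppose every node is a free bit, a bit of exactly one block, or computed from the bits. Then an assignment to the bits yields a solution iff every block is open or closed. The switch is $\mathbf t$ in an open block and $\mathbf u$ in a closed one.*

## 4 Equivalence Between AAFs and Logic Programs

### 4.1 A Polynomial Translation

In Example 1, the better model $v_b$ leaves undecided an auxiliary argument that $v_a$ decides. To prevent this we arrange the auxiliary arguments in $n$ levels, which are opened in order. Level $j$ can be opened only by a PSM that decides at least $j$ atoms. A model deciding more atoms can then decide every level on which a poorer model has left a trace.

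Each level must recognize PSMs. For this we use level numberings (Ben-Eliyahu and Dechter 1994; Janhunen 2006).

**Lemma 3.** *From $P$ one can compute in polynomial time a Boolean circuit of size $O(m\log2n)$ that accepts exactly one string $\mathrm{code}(v)$ for each PSM $v$, and no other string. For each atom $a$, this string has bits $T_a$ and $F_a$ stating that $v(a)=\mathbf t$ and that $v(a)=\mathbf f$.*

**Definition 6.** Let $v_0$ be the well-founded model of $P$. Let $T_{0,a},F_{0,a}$ be Boolean constants describing $v_0$, and let $\alpha_0=\mathbf t$. For $1\le j\le n$, *level $j$* consists of the following.

- A block with switch $\alpha_j$, whose bits are a copy of the code bits and include $T_{j,a},F_{j,a}$. Its check is the conjunction of $\alpha_{j-1}$ with a Boolean circuit. This circuit tests that the bits are the code of a PSM $v_j$ with $d(v_j)\ge j$, and that $T_{j-1,a}\to T_{j,a}$ and $F_{j-1,a}\to F_{j,a}$ for all $a$.
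- If $j\ge2$, a *repetition flag* $\big\lceil\bigwedge_a\big((T_{j-1,a}\leftrightarrow T_{j,a})\wedge(F_{j-1,a}\leftrightarrow F_{j,a})\big)\big\rceil$.
- For each atom $a$, the *markers* $T_{j-1,a}\vee\alpha_j$ and $F_{j-1,a}\vee\alpha_j$, and a node $\neg F_{j,a}$.

The *output nodes* are $y_{n,a}=T_{n,a}$ and, for $0\le j<n$,

$$h_{j,a}=\neg F_{j,a}\wedge y_{j+1,a},\qquad y_{j,a}=T_{j,a}\vee h_{j,a}.$$

The atom $a$ is identified with $y_{0,a}$. All expressions are written with $\neg,\wedge,\vee$ and at most two operands per node. Let $\mathcal F(P)$ be the AAF of this network.

We can now state the main result.

**Theorem 1.** *For every NLP $P$, the AAF $\mathcal F(P)$ represents $P$. Restriction to $A$ is a bijection from its semi-stable labellings to the L-stable models of $P$, and from its stable labellings to the stable models of $P$. It is computable in polynomial time, it has size $O(nm\log2n)$, and each of its arguments has at most two attackers.*

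**Example 2.** For the program of Example 1, the complete labellings of $\mathcal F(P)$ correspond to six sequences of models held by the open blocks:

$$(),\quad(v_a),\quad(v_a,v_a),\quad(v_b),\quad(v_b,v_b),\quad(v_b,v_b,v_b).$$

The first is grounded. The third and sixth are preferred. Only the sixth is semi-stable.

The proof uses nothing about $P$ except Lemma 3 and the fact that its least PSM is computable in polynomial time. The complete models of an ADF⁺ have the analogous properties, with $T_a,F_a$ as the only code bits. So the construction also translates ADF⁺s and SETAFs into AAFs in polynomial time, preserving all five semantics under restriction.

### 4.2 A Faithful Translation

If size is no concern, the repetitions in Example 2 can be removed.

**Definition 7.** For every interpretation $x$ admissible for $\Omega_P$, take a single conjunction node

$$c_x=\bigwedge_{x(b)=\mathbf t}b\ \wedge\bigwedge_{x(b)=\mathbf f}\neg b.$$

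For each atom $a$ take

$$a^+=\bigvee_{\Omega_P(x)(a)=\mathbf t}c_x,\qquad a^-=\bigvee_{\Omega_P(x)(a)=\mathbf f}c_x,\qquad a=a^+\vee\neg\lceil a^+\vee a^-\rceil,$$

where $x$ ranges over admissible interpretations. Let $\mathcal G(P)$ be the AAF of this network.

**Theorem 2.** *For every NLP $P$, the AAF $\mathcal G(P)$ has size $O(n3^n)$ and faithfully represents $P$. Restriction to $A$ is a $\le_i$-isomorphism from its complete labellings to the PSMs of $P$.*

### 4.3 The Size of Faithful Translations

Under a standard assumption, the advantages of Theorems 1 and 2 cannot be combined, even with joint attacks.

**Theorem 3.** *Suppose there is a polynomial $p$ such that every NLP $P$ is faithfully represented by some ADF⁺ $D$, in the format of Definition 1, with $\|D\|\le p(\|P\|)$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

That inclusion would collapse the polynomial hierarchy to its third level (Yap 1983). The theorem does not assume that $D$ can be computed efficiently.

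The obstacle is the L-stable semantics. To see this, put $a^0=\mathbf f$, let $a^{i+1}$ be the disjunction of the bodies of the rules for $a$ with each positive atom $b$ replaced by $b^i$, and add the equation $a=a^n$. The nodes $a^n$ compute $\Omega_P$. By Lemma 1, this familiar unfolding gives an AAF of size $O(nm)$ that captures the other four semantics one-to-one.

## 5 Related Works

### 5.1 L-stable and Semi-stable Semantics

Caminada et al. (2015) showed that no AAF semantics captures L-stable models under the translation whose arguments are derivations. Theorems 1 and 2 do not contradict this. They show that the obstruction depends on the translation.

The closest positive results are those for ADF⁺s (Alcântara et al. 2019) and SETAFs (Alcântara et al. 2024; see also König et al. 2022). Other approaches work with claims or conclusions (Rapberger 2020; Rocha and Cozman 2022) or with five-valued labellings (Sá and Alcântara 2021). Each extends Dung's frameworks or their semantics. In return, their arguments have a direct reading in terms of the program, whereas most of ours are circuit gates.

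### 5.2 Translations with Auxiliary Arguments

Janhunen (2006) studies faithful translations with auxiliary atoms for programs. Dvořák and Woltran (2011) study translations with auxiliary arguments for AAFs, one pair of semantics at a time. Lehtonen et al. (2023) obtain AAFs of polynomial size for flat assumption-based argumentation, with equivalence under projection. To our knowledge, none of these constructions gives the L-stable correspondence together with the other four. Our flags and markers adapt the use of self-attacking arguments to control ranges in hardness proofs for semi-stable semantics (Dvořák and Woltran 2010).

### 5.3 Lower Bounds

Lifschitz and Razborov (2006) give a conditional lower bound for translating programs into formulas without new atoms. Lehtonen et al. (2024) give one for instantiating non-flat assumption-based argumentation, where verifying a complete set is already hard. Theorem 3 allows new statements, and PSMs can be verified in polynomial time.

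Its proof uses the monotone formula bound of Karchmer and Wigderson (1990) and saturation rules in the style of Eiter and Gottlob (1995). Its last step, which combines minimax with sampling, follows the pattern of Lipton and Young (1994) and Drucker (2015).

## 6 Conclusions and Future Works

With auxiliary arguments, Dung frameworks capture the five semantics of finite normal programs simultaneously. They can do so in polynomial size, or one-to-one. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, neither they nor the ADF⁺s of Definition 1 can always do both.

We leave two questions open. Can a polynomial translation be one-to-one on preferred as well as semi-stable labellings? Can the superpolynomial bound of Theorem 3 be made exponential, or unconditional?

## Appendix A Proofs of Theorems

### A.1 Proofs from Section 3

**Proof of Lemma 1.** In each row of the table, one acceptance condition says that $\bar g=\neg g$. Given these identities, the other condition is the equation of $g$, by De Morgan's laws. The last assertion holds because negation is $\le_i$-monotone and $\bar g$ is undecided exactly when $g$ is. ∎

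**Proof of Lemma 2.** (1) If $h=\mathbf t$, then $g=h\vee\neg g$ forces $g=\mathbf t$. If $h\ne\mathbf t$, both $g=\mathbf t$ and $g=\mathbf f$ violate the equation, while $g=\mathbf u$ satisfies it. This function of $h$ is $\le_i$-monotone, as are the connectives.

(2) In an open block, $\alpha=\mathbf t$ and the equation of each bit reads $z=z$. In a block that is not open, $\alpha=\mathbf u$ and that equation reads $z=(z\wedge\mathbf u)\vee\mathbf u=\mathbf u$. ∎

### A.2 Proofs from Section 4.1

**Proof of Lemma 3.** For a negation-free program $Q$ over $A$, consider the equations

$$\rho(a)=\min\Big(\{n+1\}\cup\big\{1+\max_{b\in B}\rho(b):(a\leftarrow B)\in Q\big\}\Big)\qquad(a\in A)$$

over the natural numbers, with $\max\emptyset=0$. Any solution has values in $\{1,\dots,n+1\}$. By induction on $i\le n$, it satisfies $\rho(a)\le i$ iff $a$ is derived within $i$ rounds of applying the rules. So the only candidate assigns to each atom its first round of derivation, or $n+1$ if there is none. This candidate is a solution, and $\mathrm{lm}(Q)=\{a:\rho(a)\le n\}$.

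Let $\mathrm{code}(v)$ consist of the bits $T_a,F_a$ and the solutions $\rho_1,\rho_2$, in binary, for the two reducts defining $\Omega_P(v)$. The circuit checks both systems of equations. It also checks, for each $a$, that $\neg(T_a\wedge F_a)$, that $T_a$ holds iff $\rho_1(a)\le n$, and that $F_a$ holds iff $\rho_2(a)>n$. Membership of a rule in either reduct is read from the bits of its negated atoms. In total there are $O(m)$ comparisons, selections and increments on numbers of $O(\log2n)$ bits. ∎

**Proof of Theorem 1.** The model $v_0$ is computed in polynomial time by iterating $\Omega_P$. Each level has size $O(m\log2n)$, including the counter for $d(v_j)$, and there are $O(n^2)$ output nodes. This gives the bounds on time and size. The bound on attackers follows from the table in Section 3. By Lemma 1, it remains to study the solutions of the network.

*Step 1: solutions.* A *chain* is a sequence $s=(v_1,\dots,v_k)$ of PSMs, $0\le k\le n$, with $v_1\le_i\dots\le_i v_k$ and $d(v_j)\ge j$ for all $j$. Its *end* is $v_k$, which is $v_0$ if $k=0$.

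Block $j$ can be open only if $\alpha_{j-1}=\mathbf t$. So in a solution the open blocks are $1,\dots,k$ for some $k$, and by their checks they hold the codes of a chain. Conversely, put the codes of a chain $s$ into blocks $1,\dots,k$ and close the others. By induction on $j$, the first $k$ blocks are open, so Lemma 2 gives a unique solution $\hat s$. Thus $s\mapsto\hat s$ is a bijection from chains to solutions. By monotonicity, $\hat s\le_i\hat s'$ iff $s$ is a prefix of $s'$.

*Step 2: outputs.* Let $s$ have length $k$ and end $v$. Downward induction on $j$ gives the following values in $\hat s$, for those nodes that exist.

- For $j>k$, both $y_{j,a}$ and $h_{j,a}$ are $\mathbf u$.
- $y_{k,a}=v(a)$. For $k=n$ this uses that $v$ is two-valued. For $k<n$, the node $h_{k,a}$ is $\mathbf f$ if $v(a)=\mathbf f$, and $\mathbf u$ otherwise.
- For $j<k$, both $y_{j,a}$ and $h_{j,a}$ equal $v(a)$, because $v_j\le_i v$.

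In particular, $\hat s$ restricts to $v$, and the output nodes depend only on $k$ and $v$.

*Step 3: complete, grounded and preferred semantics.* Every PSM $w$ is the end of the chain $(w,\dots,w)$ of length $d(w)$. (If $d(w)=0$, then $w=v_0$.) Write $w^*$ for the solution of this chain. Hence the restrictions of the solutions are exactly the PSMs. The least solution comes from the empty chain and restricts to $v_0$.

A chain of length $k$ with end $v$ can be extended iff some PSM $w\ge_i v$ has $d(w)>k$. So it is maximal iff $k=d(v)$ and $v$ is regular. The restrictions of the maximal solutions are therefore exactly the regular models.

*Step 4: two comparisons.* In $w^*$, every node of the levels $1,\dots,d(w)$ is decided, since their bits are decided and their switches and repetition flags are true. Let $s$ have length $k$ and end $v$.

**(A)** *If $w$ is a PSM with $\mathrm{unk}(w)\subseteq\mathrm{unk}(v)$ and $d(w)>k$, then $\mathrm{unk}(w^*)\subsetneq\mathrm{unk}(\hat s)$.*

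Levels $1,\dots,k+1$ are entirely decided in $w^*$. They contain $\alpha_{k+1}$, which is undecided in $\hat s$.

A level $j\ge k+2$ is computed from $\alpha_{j-1}$ and the bits of blocks $j-1$ and $j$, all of which are undecided in $\hat s$. It therefore has the same values as in the least solution. Any of its nodes decided in $\hat s$ is thus decided in every solution.

Finally, an output node for $a$ that is decided in $\hat s$ has index $j\le k<d(w)$, and $v(a)\ne\mathbf u$. In $w^*$ its value is $w(a)\ne\mathbf u$. This proves (A).

**(B)** *If $k=d(v)$ and $\hat s\ne v^*$, then $\mathrm{unk}(v^*)\subsetneq\mathrm{unk}(\hat s)$.*

The two solutions agree on the output nodes and on all levels above $k$. The other levels are decided in $v^*$. As $s$ is not constant, one of them has an undecided repetition flag in $\hat s$. This proves (B).

*Step 5: semi-stable and stable semantics.* Suppose $\mathrm{unk}(\hat s)$ is minimal. By (A) with $w=v$ we have $k=d(v)$, and by (B) we have $\hat s=v^*$. A PSM $w$ with $\mathrm{unk}(w)\subsetneq\mathrm{unk}(v)$ would have $d(w)>k$, so (A) would contradict minimality. Hence $v$ is L-stable.

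Conversely, let $w$ be L-stable. Choose a solution whose undecided set is minimal and contained in $\mathrm{unk}(w^*)$. By the last paragraph it is some $v^*$. Then $\mathrm{unk}(v)\subseteq\mathrm{unk}(w)$, so these sets are equal. Put $k=d(v)=d(w)$.

If $k=n$, then $w^*$ is two-valued by Steps 2 and 4, so its undecided set is minimal. If $k<n$, then $\alpha_{k+1}=\mathbf u$ in both solutions. A marker of level $k+1$ is then decided iff its bit $T_{k,a}$ or $F_{k,a}$ is true. Every marker decided in $w^*$ is decided in $v^*$, so $w\le_i v$. Hence $w=v$, and again $\mathrm{unk}(w^*)$ is minimal.

So the semi-stable labellings are exactly the $w^*$ with $w$ L-stable. A two-valued solution is semi-stable, and $w^*$ is two-valued iff $w$ is. This gives the bijection for stable semantics. ∎

### A.3 Proofs from Section 4.2

**Proof of Theorem 2.** There are at most $3^n$ nodes $c_x$. Each has at most $n$ operands and occurs in at most $n$ disjunctions. This gives the size.

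All nodes outside $A$ are computed from $A$. Fix an interpretation $w$ of $A$. Then $c_x$ is true iff $x\le_i w$, and false iff $x$ conflicts with $w$. Let $w^\circ$ be the join of all admissible $x\le_i w$, which is itself admissible. By monotonicity,

$$a^+=\mathbf t\iff\Omega_P(w^\circ)(a)=\mathbf t,\qquad a^-=\mathbf t\iff\Omega_P(w^\circ)(a)=\mathbf f.$$

If $a^-=\mathbf t$, then every $x$ with $\Omega_P(x)(a)=\mathbf t$ conflicts with $w$, since otherwise $\Omega_P(x\sqcup w)(a)$ would be both true and false. So $a^+=\mathbf f$ in that case. If neither $a^+$ nor $a^-$ is true, the flag is undecided. In all cases, the right side of the equation for $a$ equals $\Omega_P(w^\circ)(a)$.

Hence $w$ extends to a solution iff $w=\Omega_P(w^\circ)$. This equation implies $w\le_i\Omega_P(w)$, so $w^\circ=w$ and $w$ is a PSM. Every PSM satisfies the equation. The extension is unique and monotone in $w$ by Lemma 2(1). This proves the isomorphism, and with it the claims for complete, grounded and preferred semantics.

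Now let $w$ be regular. If an admissible $x$ does not conflict with $w$, then $x\sqcup w$ is admissible and lies below a PSM. By maximality of $w$, we get $x\le_i w$. So all nodes $c_x$, $a^+$, $a^-$ and $a^+\vee a^-$ are decided. The remaining nodes are the atoms, their flags and the negations of these. Each is undecided exactly when its atom is.

Between maximal solutions, inclusion of undecided sets is therefore the same as inclusion of their sets of undecided atoms. Moreover, a maximal solution is two-valued iff its restriction is. On both sides, a model with minimal undecided set is $\le_i$-maximal, and every model lies below a maximal one. So minimality can be tested among the maximal models. The claims for L-stable and stable semantics follow. ∎

### A.4 Proofs from Section 4.3

We use two published results. Logarithms are to base 2, and the size of a monotone formula is its number of variable occurrences.

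- **(KW)** (Karchmer and Wigderson 1990.) There is $\gamma>0$ such that, for large $N$, every monotone formula deciding whether two given vertices of an undirected $N$-vertex graph are connected has size at least $N^{\gamma\log N}$.
- **(VV)** (Valiant and Vazirani 1986.) There is a randomized polynomial-time map on propositional formulas that always preserves unsatisfiability, and that sends each satisfiable formula to a uniquely satisfiable one with at least inverse polynomial probability.

The plan is as follows. We build a program in which deciding certain atoms requires a satisfying assignment of a formula. A faithful representation must pass certain tests when the unused formulas are unsatisfiable (Lemma 4). If it also passed them when those formulas are satisfiable, connectivity would have small monotone formulas (Lemmas 5 and 6). So the tests distinguish the two cases.

**The program.** Let $N>\ell\ge3$. Let $E$ be the set of all edges on $\{1,\dots,N\}$ except $\{1,N\}$. A subset of $E$ is *positive* if it contains a path from $1$ to $N$ of length at most $\ell$, and *negative* otherwise. It is *small* if it has at most $\ell$ edges.

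For $r,z\in\{0,1\}^N$, let $R(r,z)$ say that $r$ is a padded encoding of a formula and $z$ is a satisfying assignment of its variables, padded with zeros. Let YES be the set of strings $r$ with exactly one such $z$, and NO the set of those with none. Both are nonempty for large $N$.

Consider the network that has, for each $e\in E$, a component consisting of:

- free bits forming two strings $q_{e,\mathbf t}$ and $q_{e,\mathbf f}$ of length $N$, with flags $\lceil g\rceil$ and $\lceil\neg g\rceil$ for every such bit $g$;
- a block with a bit $x_e$ and a string $z_e$ of $N$ bits, whose check is a Boolean circuit for $R(q_{e,x_e},z_e)$;
- the flag $\lceil\neg x_e\rceil$.

The *lower part* of $P$ has the rule $s\leftarrow\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_k$ for each argument $s$ of the AAF of this network, where the $b_i$ are the attackers of $s$.

For the *upper part*, take an $\wedge,\vee$-circuit with inputs $\neg x_e$ whose output $\mathit{cut}$ is true iff $\{e:x_e\text{ is true}\}$ is negative. Dualizing $\ell$ rounds of breadth-first search gives such a circuit of size $O(\ell N^2)$. Each input or gate $g$ becomes an atom with the following rules:

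- $g\leftarrow\mathtt{not}\ x_e$ if $g$ is the input $\neg x_e$;
- $g\leftarrow h_1,\dots,h_k$ if $g$ is the conjunction of the $h_i$;
- $g\leftarrow h_i$ for each $i$ if $g$ is their disjunction;
- in every case, also $g\leftarrow\mathit{cut}$.

On the lower atoms, $\Omega_P$ is the operator of the AAF. On the upper atoms, $\Omega_P(v)$ depends only on the values $v(x_e)$. So the PSMs of $P$ are $\le_i$-isomorphic to the solutions of the network. The rules $g\leftarrow\mathit{cut}$ do not affect whether $\mathit{cut}$ is derivable in a reduct. Hence every PSM $v$ satisfies:

- if $\{e:v(x_e)=\mathbf t\}$ is positive, then $\mathit{cut}$ is false;
- if $\{e:v(x_e)\ne\mathbf f\}$ is negative, then all upper atoms are true.

Assume the hypothesis of Theorem 3. Since $\ell<N$, there is a constant $c$, independent of $\ell$ and $N$, such that $P$ has a faithful representation $D$ with $\|D\|\le N^c$. Fix $\ell$ so that $(\gamma/2)\log\ell>c+4$. From now on, $N$ is sufficiently large.

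**The tests.** A *slot* is a pair in $E\times\{\mathbf t,\mathbf f\}$. A *setting* $q$ assigns a string in $\{0,1\}^N$ to each slot. A *pattern* is a map $\pi:E\to\{\mathbf t,\mathbf f,\mathbf u\}$. It *uses* the slots $(e,\pi(e))$ with $\pi(e)\ne\mathbf u$.

If all slots used by $\pi$ hold YES strings, Lemma 2 gives exactly one PSM $M_q(\pi)$ with free bits $q$ and with $x_e=\pi(e)$ for all $e$. Let $W_q(\pi)$ be the unique complete model of $D$ restricting to it.

Let $\preceq$ be the pointwise order on patterns induced by $\mathbf u\prec\mathbf t\prec\mathbf f$. There are two kinds of tests.

- An *order test* is a pair $(\pi,\sigma)$ with $\pi\le_i\sigma$. The setting $q$ passes it if $W_q(\pi)\le_i W_q(\sigma)$.
- A *range test* is a pair $(\pi,\sigma)$ with $\pi\preceq\sigma$ and with $\{e:\sigma(e)\ne\mathbf f\}$ negative. The setting $q$ passes it if $\mathrm{unk}(W_q(\sigma))\subseteq\mathrm{unk}(W_q(\pi))$.

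The *slots of a test* are those used by $\pi$ or $\sigma$. A test is applied only to settings with YES strings in these slots.

**Lemma 4.** *A setting with YES strings in the slots of a test and NO strings in all other slots passes that test.*

*Proof.* The PSMs with free bits $q$ are exactly the $M_q(\pi')$ where $\pi'$ uses only slots of the test.

For an order test, all these models lie below $M_q(\sigma)$. Extend $W_q(\pi)$ to a preferred model of $D$. Its restriction is regular and has free bits $q$, so it is $M_q(\sigma)$. By faithfulness, the preferred model is $W_q(\sigma)$.

For a range test, choose an L-stable model $W$ of $D$ with $\mathrm{unk}(W)\subseteq\mathrm{unk}(W_q(\pi))$. For each free bit $g$, one of $\lceil g\rceil,\lceil\neg g\rceil$ is decided in $W_q(\pi)$, and hence in $W$. So $W$ has free bits $q$. Its restriction is thus an L-stable model $M_q(\pi')$, and $\pi'\preceq\sigma$.

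Suppose $\pi'\ne\sigma$, and compare $M_q(\pi')$ with $M_q(\sigma)$. All upper atoms are decided in $M_q(\sigma)$. The flags of the free bits agree in the two models, as do the components with $\pi'(e)=\sigma(e)$. For the remaining nodes of a component with $\pi'(e)\prec\sigma(e)$, there are two cases.

- If $\sigma(e)=\mathbf f$, all are decided under $\sigma$, while $\lceil\neg x_e\rceil$ is undecided under $\pi'$.
- If $\sigma(e)=\mathbf t$, all but $\lceil\neg x_e\rceil$ are decided under $\sigma$, while both this flag and $x_e$ are undecided under $\pi'$.

So $\mathrm{unk}(M_q(\sigma))\subsetneq\mathrm{unk}(M_q(\pi'))$, contradicting L-stability. Hence $\pi'=\sigma$ and $W=W_q(\sigma)$. ∎

For $X,Y\subseteq E$, define three patterns:

- $\pi_X$ is $\mathbf t$ on $X$ and $\mathbf u$ elsewhere;
- $\sigma_Y$ is $\mathbf t$ on $Y$ and $\mathbf f$ elsewhere;
- $\tau_{X,Y}$ is $\mathbf t$ on $Y\cap X$, $\mathbf u$ on $Y\setminus X$, and $\mathbf f$ elsewhere.

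Let $\mathcal X$ be the family of small positive sets. For a negative set $Y$, let $\mathcal T(Y)$ consist of the following tests.

1. The order tests $(\pi_{\{e\}},\pi_X)$ for $e\in X\in\mathcal X$, and $(\pi_{\{e\}},\sigma_{\{e\}})$ for $e\in E$.
2. For each $X\in\mathcal X$ and each $Z$ that equals $Y$ or is small and negative: the range test $(\pi_X,\tau_{X,Z})$, and the order tests $(\tau_{X,Z},\sigma_Z)$ and $(\tau_{X,Z},\sigma_{Z\cap X})$.

There are at most $N^{2\ell}$ small sets, so $|\mathcal T(Y)|\le N^{5\ell}$.

**Lemma 5.** *For every setting $q$ of YES strings there is a monotone formula $\psi_q$ over the variables $E$, of size at most $2\ell\|D\|$, with the following property. For every negative $Y$, if $q$ passes all tests in $\mathcal T(Y)$, then $\psi_q$ rejects $Y$ and accepts every positive set.*

*Proof.* We omit the subscript of $W_q$. A *literal* is a pair $\lambda=(s,b)$ with $s$ a statement of $D$ and $b\in\{\mathbf t,\mathbf f\}$. It *holds* in $V$ if $V(s)=b$. Call $\lambda$ *active* if it holds in $W(\pi_X)$ for some $X\in\mathcal X$, and then let $K(\lambda)$ be the intersection of all such $X$. An active literal is *bad* if $K(\lambda)$ is negative and $\lambda$ does not hold in $W(\sigma_{K(\lambda)})$. The other active literals are *good*.

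For each literal $\lambda$ there is a monotone formula $\theta_\lambda$ over literals such that $\lambda$ holds in $\Gamma_D(V)$ iff the literals holding in $V$ satisfy $\theta_\lambda$. For $(s,\mathbf t)$, replace each $\neg b$ in $\varphi_s$ by $(b,\mathbf f)$. For $(s,\mathbf f)$, dualize the connectives and constants of $\varphi_s$ and replace each $\neg b$ by $(b,\mathbf t)$.

Obtain $\theta'_\lambda$ from $\theta_\lambda$ by replacing each good literal $\mu$ by $\bigwedge K(\mu)$, and every other literal by $\mathbf f$. Put

$$\psi_q=\bigvee_{\lambda\text{ bad}}\Big(\theta'_\lambda\wedge\bigwedge K(\lambda)\Big).$$

This formula does not depend on $Y$. As $|K(\mu)|\le\ell$ for every active $\mu$, it has the stated size. Now assume that $q$ passes $\mathcal T(Y)$.

*Claim. Let $Z$ equal $Y$ or be small and negative. If $\lambda$ is active and $K(\lambda)\subseteq Z$, then $\lambda$ holds in $W(\sigma_Z)$ iff $\lambda$ is good.*

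Let $\lambda=(s,b)$ hold in $W(\pi_X)$, where $X\in\mathcal X$. By the range test, $s$ is decided in $W(\tau_{X,Z})$. By the two order tests, it has the same value in $W(\sigma_Z)$ and $W(\sigma_{Z\cap X})$. The set $Z\cap X$ is small and negative, so we may repeat this with every such $X$. Hence $s$ has the same value in $W(\sigma_Z)$ and $W(\sigma_{K(\lambda)})$. Since $K(\lambda)\subseteq Z$ is negative, the Claim follows.

*The formula rejects $Y$.* Suppose $Y$ satisfies the disjunct of a bad literal $\lambda$. Then $K(\lambda)\subseteq Y$. By the Claim, every good $\mu$ with $K(\mu)\subseteq Y$ holds in $W(\sigma_Y)$. So the literals of $W(\sigma_Y)$ satisfy $\theta_\lambda$. As this model is complete, $\lambda$ holds in it. By the Claim, $\lambda$ is good, a contradiction.

*The formula accepts each $X\in\mathcal X$.* By the order tests, the complete models $W(\pi_{\{e\}})$ with $e\in X$ lie below $W(\pi_X)$. Their join $V_0$ is admissible. So the sequence $V_{j+1}=\Gamma_D(V_j)$ increases to a complete model below $W(\pi_X)$. That model has free bits $q$, and $x_e$ is true for $e\in X$ and undecided otherwise. By faithfulness it is $W(\pi_X)$. In particular, every literal $\mu$ holding in some $V_j$ is active, with $K(\mu)\subseteq X$.

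Let $X_2$ and $X_3$ be the edge sets of the paths $1,2,N$ and $1,3,N$. They are disjoint members of $\mathcal X$.

No bad literal holds in $V_0$. Indeed, let $\lambda$ hold in $W(\pi_{\{e\}})$. By the order tests, it holds in $W(\pi_{X_2\cup\{e\}})$ and $W(\pi_{X_3\cup\{e\}})$, so $K(\lambda)\subseteq\{e\}$. It also holds in $W(\sigma_{\{e\}})$. The set $\{e\}$ is negative because $\{1,N\}\notin E$, so $\lambda$ is good by the Claim.

On the other hand, $(\mathit{cut},\mathbf f)$ holds in $W(\pi_{X'})$ for all $X'\in\mathcal X$, so its set $K$ is empty. It fails in $W(\sigma_\emptyset)$. It is therefore bad, and it holds in $W(\pi_X)$.

Take the first $j$ such that some bad literal $\lambda$ holds in $V_j$. Then $j\ge1$, and the literals of $V_{j-1}$ satisfy $\theta_\lambda$. They are all good, and their sets $K$ lie in $X$. So $X$ satisfies $\theta'_\lambda$. As $K(\lambda)\subseteq X$, it satisfies $\psi_q$.

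Finally, every positive set contains a member of $\mathcal X$, so it is accepted by monotonicity. ∎

Put $\delta=1/(4N^{5\ell+2})$.

**Lemma 6.** *Fill all slots independently from any fixed distribution on YES. Then some test fails with probability at least $\delta$.*

*Proof.* Suppose not. Then, for each negative $Y$, a random setting fails some test of $\mathcal T(Y)$ with probability less than $1/(4N^2)$. Draw $N^2$ settings independently.

The probability that some of them fails a test of $\mathcal T(\emptyset)$ is less than $1/4$. The probability that, for some negative $Y$, each of them fails a test of $\mathcal T(Y)$ is at most $2^{N^2}4^{-N^2}\le1/2$. Choose settings for which neither event occurs. By Lemma 5, the conjunction of their formulas $\psi_q$ accepts exactly the positive sets.

Add the edge $\{1,N\}$ as a disjunct. The result has size at most $2\ell N^{c+2}+1\le N^{c+4}$, and says that $1$ and $N$ are at distance at most $\ell$. By renaming vertices, every pair has such a formula. Substituting these formulas for the edge variables, to nesting depth $h$, expresses distance at most $\ell^h$ in size at most $N^{(c+4)h}$.

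For $h=\lceil\log N/\log\ell\rceil\le2\log N/\log\ell$, this decides connectivity in size at most

$$N^{2(c+4)\log N/\log\ell}<N^{\gamma\log N},$$

contradicting (KW). ∎

**Proof of Theorem 3.** A *detector* $\Delta$ consists of a test, a chosen slot that is not a slot of the test, and strings for all other slots, with YES strings in the slots of the test. For $r\in\{0,1\}^N$, let $\Delta(r)=1$ if the test fails when $r$ is put into the chosen slot, and $\Delta(r)=0$ otherwise.

Given $D$ and $\Delta$, either value of $\Delta(r)$ has a certificate checkable in polynomial time. For the test $(\pi,\sigma)$ and the resulting setting $q$, the certificate is the pair $W_q(\pi),W_q(\sigma)$. One checks that both are complete models of $D$ with the prescribed free bits and patterns. By faithfulness, exactly one pair passes this check.

Let $\mu$ be a distribution on YES and $\nu$ one on NO. Take the test that Lemma 6 gives for $\mu$. Change the distribution of the slots outside this test from $\mu$ to $\nu$, one slot at a time. The failure probability starts at $\delta$ or more, and ends at $0$ by Lemma 4. There are at most $N^2$ slots, so some change lowers it by at least $\varepsilon=\delta/N^2$. By averaging over the other slots, there is a detector with

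$$\mathbb E_{r\sim\mu}\,\Delta(r)-\mathbb E_{r\sim\nu}\,\Delta(r)\ge\varepsilon.$$

Consider the finite zero-sum game in which one player picks $(r,r')\in\mathrm{YES}\times\mathrm{NO}$, and the other picks a detector and receives $\Delta(r)-\Delta(r')$. The expected payoff depends only on the marginals of the first player's strategy. By the minimax theorem, there is therefore a distribution on detectors such that

$$\mathbb E_\Delta\,\Delta(r)-\mathbb E_\Delta\,\Delta(r')\ge\varepsilon\qquad\text{for all }r\in\mathrm{YES},\ r'\in\mathrm{NO}.$$

By Hoeffding's inequality and a union bound, some list of $O(N/\varepsilon^2)$ detectors approximates all $2^N$ expectations within $\varepsilon/3$. So there is a threshold such that the sum of their values is below it on NO and above it on YES.

Since $\ell$ is fixed, $D$, the list and the threshold have size polynomial in $N$. Take them as advice. Using the certificates above, the strings whose sum is below the threshold form a set $B\in\mathrm{NP/poly}$. At all large lengths, $B$ contains NO and is disjoint from YES.

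By (VV) and a union bound, for each input length there are polynomially many random strings such that every satisfiable formula of that length has a uniquely satisfiable image under at least one of them. Add these strings to the advice, and pad all images to a common, sufficiently large polynomial length. A formula is then unsatisfiable iff all its images lie in $B$. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which is equivalent to $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎
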